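# Universal Online Learning: the Necessity of Exact Memorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider universal online learning with noiseless values and bounded loss. Blanchard's capped nearest neighbor rule 2C1NN is optimistically universal: it learns every measurable target under every input process for which this is possible. Before looking for a neighbor, it tests whether the new input equals an earlier one. We prove that no rule can avoid exact memorization of this kind. On a separable metric space with an atomless probability measure, and for nondecreasing $m$, an optimistically universal rule whose $t$-th predictor has at most $m(t)$ discontinuities exists if and only if $\liminf m(t)/t>0$. The same threshold holds for predictors described by $m(t)$ exact past inputs and any finite number of bits. Moreover, on $[0,1]$ a single learnable process forces every Turing machine to have error rate $1/2$. We then determine which targets remain learnable below the threshold on discontinuities. On a Polish space, a target can be learned under all learnable processes, by a rule that may know it in advance, if and only if it is of Baire class one.

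## 1 Introduction

An online learner observes inputs $X_1,X_2,\ldots$ from a stochastic process $\mathbb X$ and predicts each value $Y_t=f^*(X_t)$ before seeing it. The process is *learnable* if some rule achieves vanishing average loss for every measurable $f^*$. A rule is *optimistically universal* if it does so under every learnable process. Hanneke [7, 8] asked whether such a rule exists, and Blanchard [1] showed that 2C1NN is one. This rule has a branch reserved for inputs exactly equal to a past input, so its predictors can have isolated exceptional points. We ask two questions. How much of this exact memorization can be removed? Which targets can be learned without it?

**Motivation and related work.** Most predictors in use do not treat a training point differently from the points arbitrarily close to it. A neural network with continuous activations cannot do so, and neither can a program that reads finitely many digits of its input. The questions above therefore decide whether the guarantee of [1] is available to such methods.

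Earlier negative results in this setting concern particular rules. Blanchard [1] proved that $(k_n)$-nearest neighbor is not optimistically universal when $k_n=o(n/(\log n)^{1+\delta})$. His counterexample follows random dyadic points by bursts of nearby points with the opposite value. Our constructions start from this idea. Dasgupta and So [6] give conditions on the process under which nearest neighbor does succeed. Hanneke [7] proved that no *inductive* rule, whose predictor is frozen after training, is optimistically universal. We borrow from him the idea of hiding a null set inside a diffuse distribution. Our learner, however, may revise its predictor after every mistake.

On the positive side, memorization alone is optimistically universal for unbounded losses [2], and the theory of [1] has been extended to adversarial responses [4] and to concept classes [9]. Closest to our upper bounds, Blanchard, Hanneke and Jaillet [3] showed that a learnable process becomes regular once its repetitions are removed. This allows model selection on new inputs and a separate treatment of repeated ones. Our lower bounds show that some such separate treatment is unavoidable.

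Computable online learning has been studied for hypothesis classes on the integers [10, 11]. The obstruction found here is different, and persists with any oracle. Finally, Baire class one also characterizes the functions recoverable from a well-chosen deterministic sequence of points [5].

**Contributions.** We find the exact growth threshold on the number of discontinuities, or of exactly represented inputs, that optimistic universality requires. The lower bound allows randomization and an arbitrary measurable training procedure. It also applies to all Turing machines, and it removes the growth condition on $k_n$ in [1]. Below the threshold on discontinuities, we characterize the learnable targets as the functions of Baire class one. For instance, the indicator of the dyadic rationals, used in [1] against nearest neighbor, defeats every rule with continuous predictors, including rules designed for this target.

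**Outline of the paper.** Section 2 gives the definitions and Section 3 states the results. Section 4 proves the general lower bound, and Section 5 gives a rule that matches it. Section 6 characterizes the learnable targets. Section 7 concludes with an open direction.

## 2 Formal setup and preliminaries

**Instance and value space.** The instance space $(\mathcal X,\rho)$ is a separable metric space with its Borel $\sigma$-algebra. Values lie in $[0,1]$, the loss is the absolute difference, and targets $f^*:\mathcal X\to[0,1]$ are Borel. Lower bounds with binary targets apply equally to classification.

**Online learning and consistency.** A learning rule $f_\cdot$ is a sequence of measurable maps
$$f_t:\mathcal X^{t-1}\times[0,1]^{t-1}\times\mathcal X\times[0,1]\to[0,1].$$
The last argument is a uniform random seed $\omega$, independent of $\mathbb X$. The *predictor* at time $t$ is $h_t=f_t(\mathbb X_{<t},\mathbb Y_{<t},\cdot,\omega)$, and the average loss is
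$$\mathcal L(T)=\frac1T\sum_{t=1}^T|h_t(X_t)-f^*(X_t)|.$$
The rule is strongly consistent for $f^*$ under $\mathbb X$ if $\mathcal L(T)\to0$ almost surely. It is weakly consistent if $\mathbb E\mathcal L(T)\to0$. The first property implies the second.

**Learnable processes.** SUOL (resp. WUOL) is the set of processes under which some deterministic rule is strongly (resp. weakly) consistent for all targets. A rule with this property under every process of SUOL (resp. WUOL) is strongly (resp. weakly) optimistically universal.

**Condition SMV.** *For every countable Borel partition of $\mathcal X$, the number of cells met by $X_1,\ldots,X_T$ is $o(T)$ almost surely.*

**Condition WSMV.** *For every such partition, the expected number of cells met is $o(T)$.*

**Theorem 1 (Hanneke [7], Blanchard [1]).** *SUOL $=$ SMV and WUOL $=$ WSMV. The rule 2C1NN is strongly and weakly optimistically universal.*

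**Restricted rules.** A *budget* is a nondecreasing function $m:\mathbb N\to\mathbb N\cup\{0\}$. The following restrictions are imposed only on histories in which equal inputs have equal values.

**Definition 2.**

- (a) A rule has *at most $m$ discontinuities* if $h_t$ always has at most $m(t)$ points of discontinuity. It is *continuous* if this holds with $m=0$.
- (b) A rule *uses at most $m$ exact inputs* if $h_t=\Phi_{t,c,\Lambda}((X_s)_{s\in\Lambda},\cdot,\omega)$ for fixed measurable maps $\Phi_{t,c,\Lambda}$. Here $c$ is a finite binary string and $\Lambda$ is a set of at most $m(t)$ past times. Both may depend on the whole history and on the seed.
- (c) A *rank rule* on $[0,1]^d$ depends on the query only through the ordering of the past inputs by Euclidean distance to it, with ties broken by index or by the seed.
- (d) A *Turing rule* on $[0,1]^d$ is a Turing machine that outputs $0$ or $1$. It has access to the past binary values and to the binary expansions of the past inputs, the query and the seed. It must halt with probability one on each history and query.

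Item (a) asks for no continuity in the training data, and item (b) places no bound on the length of $c$. Rank rules include $k$-nearest neighbor for any data-driven choice of $k$, as well as 2C1NN with its equality test removed.

**Notations.** We write $[n]=\{1,\ldots,n\}$. For $p\ge0$, *stage* $p$ is the set of times $I_p=\{2^p,\ldots,2^{p+1}-1\}$. A function is of *Baire class one* if it is the pointwise limit of a sequence of continuous functions.

## 3 Main results

We first determine how much exact memorization is needed.

**Theorem 3.** *Suppose that $\mathcal X$ carries an atomless Borel probability measure. For any budget $m$, the following are equivalent.*

1. *$\liminf_t m(t)/t>0$.*
2. *Some optimistically universal rule has at most $m$ discontinuities.*
3. *Some optimistically universal rule uses at most $m$ exact inputs.*

*The equivalence holds in both the strong and the weak sense.*

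With a sublinear budget, a rule can be forced to do no better than random guessing.

**Theorem 4.** *Let $\mathcal X=[0,1]^d$ and let $m(t)=o(t)$ be a budget. Consider countably many rules, each of one of the four kinds in Definition 2. There are a process $\mathbb X\in\mathrm{SUOL}$ and a countable set $S$ such that, for $f^*=\mathbf 1_S$, all these rules satisfy $\mathcal L(T)\to1/2$ almost surely.*

There are countably many Turing rules, so one process defeats them all. Thus, for Turing rules, no optimistically universal rule exists and SMV is not sufficient for learning. For continuous rules the situation is different: the learnable processes are unchanged, and only the existence of a single rule for all of them is lost.

**Proposition 5.** *Under each process of SUOL (resp. WUOL), some continuous rule is strongly (resp. weakly) consistent for all targets. If $\mathcal X$ carries no atomless Borel probability measure, some continuous rule is strongly and weakly optimistically universal.*

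The target in Theorem 4 is chosen after the rules. We next fix the target and allow the rule to depend on it.

**Theorem 6.** *Let $\mathcal X$ be Polish and let $m$ be a budget with $\liminf_t m(t)/t=0$. For a Borel function $f^*:\mathcal X\to[0,1]$, the following are equivalent.*

1. *$f^*$ is of Baire class one.*
2. *Some rule with at most $m$ discontinuities is strongly consistent for $f^*$ under every process of SUOL.*
3. *Some rule with at most $m$ discontinuities is weakly consistent for $f^*$ under every process of WUOL.*

*If $f^*$ is binary and not of Baire class one, every continuous rule satisfies $\mathcal L(T)\to1/2$ almost surely under some process of SUOL.*

Indicators of compact sets are of Baire class one. Even for these, the dependence of the rule on the target cannot be removed.

**Theorem 7.** *Let $\mathcal X$ be an uncountable Polish space and let $m$ be a budget with $\liminf_t m(t)/t=0$. For every rule with at most $m$ discontinuities, there are a compact set $K$ and a process of SUOL under which the rule is not weakly consistent for $\mathbf 1_K$.*

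## 4 On learning rules with few spikes

Both of our counterexamples have the following form. Given a random sequence of pairs $(a_t,b_t)$, the associated *coin process* sets $X_t=a_t$ or $X_t=b_t$ according to independent fair coins. The point $a_t$ is an *anchor*, and will be repeated many times. The point $b_t$ is a *follower*, so close to $a_t$ that
$$\Delta_t:=|h_t(a_t)-h_t(b_t)|$$
is small. The next two lemmas give conditions under which a coin process is hard for a given rule and is nevertheless learnable.

**Lemma 8.** *Suppose that $|f^*(a_t)-f^*(b_t)|\ge\gamma$ almost surely for all $t$.*

1. *If $\liminf_p2^{-p}\sum_{t\in I_p}\mathbb E\Delta_t=0$, then $\limsup_T\mathbb E\mathcal L(T)\ge\gamma/4$.*
2. *If $\gamma=1$ and $\frac1T\sum_{t\le T}\Delta_t\to0$ almost surely, then $\mathcal L(T)\to1/2$ almost surely.*

**Proof.** Given all the pairs, the seed and the coins before time $t$, the expected loss at time $t$ is
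$$\bar e_t=\tfrac12|h_t(a_t)-f^*(a_t)|+\tfrac12|h_t(b_t)-f^*(b_t)|\ge\tfrac12(\gamma-\Delta_t).$$
Summing over $I_p$ and taking $T=2^{p+1}-1$ gives the first claim. If $\gamma=1$, the two values are $0$ and $1$, so $|\bar e_t-\frac12|=\Delta_t/2$. The second claim then follows from the strong law for bounded martingale differences. ∎

**Lemma 9.** *Suppose that $|\{a_1,\ldots,a_T\}|=o(T)$ almost surely. Let $F_p(A)=2^{-p}\sum_{t\in I_p}\mathbf 1_A(b_t)$. Suppose that there is a Borel probability measure $\nu$ such that, for every Borel set $A$,*
$$\mathbb EF_p(A)=\nu(A)\ \text{ for all }p,\qquad\sum_p\operatorname{Var}F_p(A)<\infty.$$
*Then the coin process is in SMV.*

**Proof.** By Chebyshev's inequality and Borel–Cantelli, $F_p(A)\to\nu(A)$ almost surely. For $T\in I_p$,
$$\frac1T\sum_{t\le T}\mathbf 1_A(b_t)\le\sum_{i\le p}2^{i-p}F_i(A),$$
and the right side tends to $2\nu(A)$. Given a partition $(A_k)$ and an integer $n$, put $A=\bigcup_{k>n}A_k$. The number of cells met by time $T$ is at most
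$$|\{a_1,\ldots,a_T\}|+n+\sum_{t\le T}\mathbf 1_A(b_t).$$
Divide by $T$, let $T\to\infty$, and then let $n\to\infty$. ∎

We now isolate a property shared by the rules of Definition 2. Fix an atomless probability measure $\mu$. Fix also nested countable Borel partitions $\mathcal P_n$ whose cell diameters tend to zero uniformly. Such partitions exist by separability, and they generate the Borel $\sigma$-algebra. On $[0,1]^d$ we take Lebesgue measure and partition by the first $n$ binary digits of each coordinate.

Let $P_n(x)$ be the cell of $\mathcal P_n$ containing $x$. For Borel $h:\mathcal X\to[0,1]$, define
$$\operatorname{osc}_n(h,x)=\frac1{\mu(P_n(x))}\int_{P_n(x)}|h(z)-h(x)|\,d\mu(z),$$
with value $1$ if the cell is null. We call $x$ a *spike* of $h$ if $\operatorname{osc}_n(h,x)\not\to0$.

The spikes of a fixed function form a null set. Indeed, martingale convergence applied to $|h-r|$ shows that, for almost every $x$, we have $\limsup_n\operatorname{osc}_n(h,x)\le2|h(x)-r|$ for all rational $r$.

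**Definition 10.** A rule has *at most $m$ spikes* if the following holds for all $t,k\ge1$, all maps $\iota:[t-1]\to[k]$ and all $y\in\{0,1\}^k$. For $\mu^{\otimes k}$-almost every $(z_1,\ldots,z_k)$ and almost every seed, at most $m(t)$ of the points $z_i$ are spikes of the predictor obtained from the history $(z_{\iota(s)},y_{\iota(s)})_{s<t}$.

**Lemma 11.** *Rules of kinds (a) and (b) have at most $m$ spikes. Rules of kinds (c) and (d) have at most $0$ spikes.*

**Proof.** Almost surely the $z_i$ are distinct and all their cells have positive measure. Such a point is not a spike of a function that is continuous at it. This settles (a).

For (b), fix $c$, $\Lambda$ and $i\notin\iota(\Lambda)$. The function $\Phi_{t,c,\Lambda}((z_{\iota(s)})_{s\in\Lambda},\cdot,\omega)$ does not depend on $z_i$. By Fubini's theorem, $z_i$ is almost surely not one of its spikes. This holds simultaneously for the countably many triples $(c,\Lambda,i)$. Whichever $(c,\Lambda)$ the rule selects, the spikes among the $z_i$ therefore have their indices in $\iota(\Lambda)$.

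For (c), the distances from $z_i$ to $z_1,\ldots,z_k$ are almost surely distinct. The ordering, and hence the predictor, is then constant near $z_i$.

For (d), the machine almost surely halts on the query $z_i$, having read finitely many of its digits. The predictor is then constant on $P_n(z_i)$ for large $n$. ∎

**Theorem 12.** *Let $m$ be a budget with $\liminf_t m(t)/t=0$, and consider countably many rules with at most $m$ spikes. There are $\mathbb X\in\mathrm{SMV}$ and a countable set $S$ such that, for $f^*=\mathbf 1_S$, each rule satisfies $\limsup_T\mathbb E\mathcal L(T)\ge1/4$. If $m(t)=o(t)$, they can be chosen so that each rule satisfies $\mathcal L(T)\to1/2$ almost surely.*

The anchors must lie in a countable set, but a rule could recognize points of a fixed countable set and adapt its resolution to them. We therefore first draw the anchors from $\mu$ and choose the scales of the followers. Only afterwards do we confine the anchors to a countable set.

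**Proof.** Since $m$ is nondecreasing, there is an infinite set $J$ of stages along which $m(2^{p+1})/2^p\to0$. If $m(t)=o(t)$, let $J$ contain all stages. Put
$$N_p=\Big\lceil\sqrt{2^p\,(1+m(2^{p+1}))}\Big\rceil\quad(p\in J),\qquad N_p=\lceil2^{p/2}\rceil\quad(p\notin J).$$
Then $N_p=o(2^p)$, $\sum_p1/N_p<\infty$, and $m(2^{p+1})/N_p\to0$ along $J$.

**Step 1. An auxiliary experiment.** Draw independent anchors $q_{p,l}\sim\mu$ for $p\ge0$ and $l\in[N_p]$. At time $t\in I_p$, use fresh randomness to draw a uniform index $l_t\in[N_p]$ and to set
$$a_t=q_{p,l_t},\qquad b_t\sim\mu(\,\cdot\mid P_{n_t}(a_t)).$$
According to a fair coin, the rule receives $a_t$ with value $1$ or $b_t$ with value $0$. The levels $n_t$ are deterministic, and we choose them recursively.

Suppose that $n_1,\ldots,n_{t-1}$ are fixed, so that $h_t$ is defined. Condition on the indices and coins before time $t$. The anchors of stages up to $p$, together with $b_1,\ldots,b_{t-1}$, then have a joint density with respect to a power of $\mu$. By Definition 10, almost surely at most $m(t)$ anchors of stage $p$ are spikes of $h_t$. The variable
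$$\eta_t(n)=\frac1{N_p}\sum_{l:\ q_{p,l}\text{ is not a spike of }h_t}\operatorname{osc}_n(h_t,q_{p,l})$$
is bounded by $1$ and tends to $0$ as $n\to\infty$. Choose $n_t$ such that $\mathbb E\eta_t(n_t)\le2^{-t}$ for each of the first $t$ rules.

Let $\mathcal F_t$ be generated by the seed, all the anchors, and the indices, followers and coins up to time $t$. Then
$$\mathbb E[\Delta_t\mid\mathcal F_{t-1}]=\frac1{N_p}\sum_{l=1}^{N_p}\operatorname{osc}_{n_t}(h_t,q_{p,l})\le\frac{m(t)}{N_p}+\eta_t(n_t).$$
For each rule, $\sum_t\eta_t(n_t)<\infty$ almost surely. By the strong law for bounded martingale differences, almost surely every rule satisfies
$$2^{-p}\sum_{t\in I_p}\Delta_t\longrightarrow0\qquad(p\to\infty,\ p\in J).\tag{1}$$

**Step 2. Confining the anchors.** Let $n(p)=\max_{t\in I_p}n_t$. We generate the same experiment in a different order.

First draw a *codebook*. It consists of independent points $s_{p,l,C}\sim\mu(\cdot\mid C)$, one for each stage $p$, each $l\in[N_p]$ and each cell $C\in\mathcal P_{n(p)}$ of positive measure. Independently, draw independent cells $C_{p,l}\in\mathcal P_{n(p)}$ with $\mathbb P(C_{p,l}=C)=\mu(C)$. Set $q_{p,l}=s_{p,l,C_{p,l}}$.

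The anchors are again independent with law $\mu$. Moreover, $P_{n_t}(a_t)$ is the cell of $\mathcal P_{n_t}$ containing $C_{p,l_t}$. We can therefore draw the followers from the cells and indices alone, independently of the codebook, without changing the law of the experiment.

By Fubini's theorem, there is a fixed codebook for which (1) holds almost surely for every rule. Let $S$ be the countable set of its entries, and let $\mathbb X$ be the resulting coin process. All anchors lie in $S$. Each follower still has law $\mu$, and so almost surely avoids $S$. Hence the values shown to the rule are those of $f^*=\mathbf 1_S$. Lemma 8 with $\gamma=1$ now gives both claims about the loss, using bounded convergence in (1) for the first.

**Step 3. Learnability.** At most $\sum_{i\le p}N_i=o(2^p)$ anchors appear by the end of stage $p$. Take $s\ne t$ in $I_p$. Given $(l_s,l_t)$, both $b_s$ and $b_t$ have law $\mu$, and they are independent if $l_s\ne l_t$. Thus $\mathbb EF_p(A)=\mu(A)$ and $\operatorname{Var}F_p(A)\le2^{-p}+1/N_p$. Lemma 9 gives $\mathbb X\in\mathrm{SMV}$. ∎

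Since $\mathrm{SMV}=\mathrm{SUOL}\subset\mathrm{WUOL}$, Lemma 11 and Theorem 12 prove Theorem 4. They also prove the necessity of $\liminf m(t)/t>0$ in Theorem 3.

## 5 An optimistically universal learning rule with few discontinuities

We treat the strong and weak settings together. For Borel $g:\mathcal X\to[-1,1]$, let
$$R_T(g)=\sum_{x\in\{X_1,\ldots,X_T\}}|g(x)|,$$
where each distinct input is counted once. In the strong setting, we assume $\mathbb X\in\mathrm{SMV}$ and put $\|g\|=\mathbb E\limsup_TR_T(g)/T$. In the weak setting, we assume $\mathbb X\in\mathrm{WSMV}$ and put $\|g\|=\limsup_T\mathbb ER_T(g)/T$. In both cases $\|\cdot\|$ is subadditive and monotone in $|g|$.

In the strong setting, the next lemma is a form of the result of [3] on removing repetitions. We include a proof for both settings.

**Lemma 13.** *If $g_n:\mathcal X\to[-1,1]$ are Borel and $g_n\to0$ pointwise, then $\|g_n\|\to0$.*

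**Proof.** For $\epsilon>0$, the sets $\{\sup_{n\ge k}|g_n|>\epsilon\}$ decrease to $\emptyset$. It therefore suffices to show that $\|\mathbf 1_{A_k}\|\to0$ whenever $A_k\downarrow\emptyset$. Suppose that this fails.

In the strong setting, there are then $\epsilon>0$ and an event $E$ of probability $\delta>0$ on which $\limsup_TR_T(\mathbf 1_{A_k})/T>\epsilon$ for all $k$. Start from $k_1=1$ and $T_0=0$. For $i\ge1$, choose in turn $T_i>T_{i-1}$, $k_{i+1}>k_i$ and $r_i>0$ so that each of the following events has probability at most $\delta2^{-i-2}$:

- $E$ holds, but $R_T(\mathbf 1_{A_{k_i}})\le\epsilon T$ for all $T\in(T_{i-1},T_i]$;
- some input up to time $T_i$ lies in $A_{k_{i+1}}$;
- two distinct inputs up to time $T_i$ are within distance $r_i$.

Cut each set $A_{k_i}\setminus A_{k_{i+1}}$ into countably many Borel pieces of diameter at most $r_i$. Together with $\mathcal X\setminus A_1$, these pieces partition $\mathcal X$. With probability at least $\delta/4$, the event $E$ holds and none of the listed events does. Then more than $\epsilon T$ pieces are met by time $T$ for infinitely many $T$, which contradicts SMV.

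In the weak setting, take $\epsilon>0$ with $\|\mathbf 1_{A_k}\|>\epsilon$ for all $k$. Choose $T_i>T_{i-1}$ with $\mathbb ER_{T_i}(\mathbf 1_{A_{k_i}})>\epsilon T_i$. Then choose $k_{i+1}$ and $r_i$ so that each of the last two events has probability at most $\epsilon/4$. The expected number of pieces met by time $T_i$ is at least $\epsilon T_i/2$, which contradicts WSMV. ∎

Fix a dense sequence $(x^j)$ in $\mathcal X$. Let $\varphi_1,\varphi_2,\ldots$ enumerate the continuous functions
$$x\mapsto\min\Big(1,\ \min_{j\le n}\big(y_j+c\,\rho(x,x^j)\big)\Big),\qquad n,c\in\mathbb N,\quad y_j\in\mathbb Q\cap[0,1].$$

**Lemma 14.** *Every Borel $f^*:\mathcal X\to[0,1]$ satisfies $\inf_i\|\varphi_i-f^*\|=0$.*

**Proof.** By Lemma 13, the functions with this property form a class closed under pointwise limits of sequences. Among $[0,1]$-valued functions, every Lipschitz function is a pointwise limit of functions $\varphi_i$, and every continuous function is a pointwise limit of Lipschitz functions. A class that contains the continuous functions and is closed under pointwise limits contains all Borel functions [12, Theorem 11.6]. ∎

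As in [7], we aggregate this countable family by multiplicative weights [13]. We scale each update by the learner's own loss, and memorize an input only once it has cost a total loss of $1$.

> **Algorithm 1** (budget $m$). Set $w_{i,1}=2^{-i}$ for $i\ge1$, and $M_1=\emptyset$. At time $t$:
>
> 1. Let $W_t=\sum_iw_{i,t}$ and $g_t=\sum_iw_{i,t}\varphi_i/W_t$. In a fixed enumeration of the finite rational convex combinations of the $\varphi_i$, let $\tilde g_t$ be the first whose coefficients are within $\ell_1$-distance $1/t$ of $(w_{i,t}/W_t)_i$.
> 2. If $|M_t|>m(t)$, predict with $h_t=\tilde g_t$. Otherwise, let $h_t=\tilde g_t$ outside $M_t$, and on $M_t$ let $h_t$ be the observed value rounded to a multiple of $1/t$.
> 3. Observe $Y_t$. Set $e_t=0$ if $X_t\in M_t$, and $e_t=|g_t(X_t)-Y_t|$ otherwise.
> 4. Set $w_{i,t+1}=w_{i,t}\big(1-\tfrac12e_t|\varphi_i(X_t)-Y_t|\big)$.
> 5. Set $M_{t+1}=M_t\cup\{X_t\}$ if $\sum_{s\le t:\,X_s=X_t}e_s\ge1$, and $M_{t+1}=M_t$ otherwise.

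This rule is deterministic, has at most $m$ discontinuities, and uses at most $m$ exact inputs. As in Definition 2, the last statement concerns the predictor and not the working memory used for training.

**Proposition 15.** *If $\liminf_tm(t)/t>0$, then Algorithm 1 is strongly and weakly optimistically universal.*

**Proof.** Convexity of the absolute value gives $W_{t+1}\le W_t(1-e_t^2/2)$. Also $W_1=1$, and $1-u/2\ge\exp(-u)$ for $u\in[0,1]$. Hence, for every $i$,
$$2^{-i}\exp\Big(-\sum_{t\le T}e_t|\varphi_i(X_t)-Y_t|\Big)\le W_{T+1}\le\exp\Big(-\frac12\sum_{t\le T}e_t^2\Big).$$
The numbers $e_t$ attached to any one point sum to at most $2$. Therefore
$$\sum_{t\le T}e_t^2\le2i+4R_T(\varphi_i-f^*).$$
By Lemma 14 and the Cauchy–Schwarz inequality,
$$\frac1T\sum_{t\le T}e_t\longrightarrow0,\tag{2}$$
almost surely in the strong setting and in expectation in the weak setting.

The loss at time $t$ is at most $e_t+1/t+\mathbf 1\{|M_t|>m(t)\}$. Since $|M_t|\le\sum_{s<t}e_s$, the indicator tends to zero in the same sense as (2). Theorem 1 concludes the proof. ∎

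This completes the proof of Theorem 3.

**Proof of Proposition 5.** Keep $g_t$ and $e_t$ from Algorithm 1. Given radii $r_t>0$, let $h_1=g_1$, and for $t\ge2$ let $h_t=\max(u_t,\min(g_t,v_t))$, where
$$u_t(x)=\max_{s<t}\Big(Y_s-\frac{\rho(x,X_s)}{r_t}\Big),\qquad v_t(x)=\min_{s<t}\Big(Y_s+\frac{\rho(x,X_s)}{r_t}\Big).$$
These predictors are continuous and take values in $[0,1]$.

For a given process, choose $r_t$ so that, with probability at least $1-2^{-t}$, the distinct points among $X_1,\ldots,X_t$ are at least $r_t$ apart. On this event the loss is $0$ if $X_t$ is a repetition, and $e_t$ otherwise. The first claim follows from (2) and Borel–Cantelli.

If $\mathcal X$ carries no atomless probability measure, every process stays almost surely in a fixed countable set. Partition $\mathcal X$ into the singletons of this set and its complement. Then SMV (resp. WSMV) shows that the number of distinct inputs is $o(T)$ almost surely (resp. in expectation). Take for $r_t$ the least distance between distinct past inputs, or $1$ if there is no such pair. The resulting rule does not depend on the process and has zero loss on repetitions. ∎

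## 6 Learnable targets on Polish spaces

We begin with the positive part of Theorem 6.

**Proposition 16.** *If $f^*$ is of Baire class one, some continuous rule is strongly consistent for $f^*$ on SMV and weakly consistent for $f^*$ on WSMV.*

**Proof.** Take continuous functions $\psi_n:\mathcal X\to[0,1]$ converging pointwise to $f^*$. Let $h_t=\psi_n$ for the least $n\ge t$ such that $|\psi_n(X_s)-Y_s|\le1/t$ for all $s<t$. Such an $n$ exists when the values come from $f^*$. If there is none, let $h_t=\psi_t$.

Put $u_k=\sup_{n\ge k}|\psi_n-f^*|$. At a time $t\ge k$, the loss is at most $1/t$ on a repetition and at most $u_k(X_t)$ on a new input. Thus $\mathcal L(T)\le R_T(u_k)/T+o(1)$ for each $k$, and $\|u_k\|\to0$ by Lemma 13. ∎

For the converse, the codebook argument is not available, because the rule knows the target. In addition, a single follower may reveal all the scales that the process will use later. We handle this by placing the followers on a Cantor set of mutually generic points, using the method of Mycielski [14].

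We use two standard facts [12, Section 8]. First, a nonmeager Borel subset of a Polish space is comeager in some nonempty open set. Second, by the Kuratowski–Ulam theorem, a Borel subset of a product of two nonempty Polish spaces is nonmeager if all its vertical sections are nonmeager.

**Proposition 17.** *Let $Z\subset\mathcal X$ be a nonempty Polish subspace without isolated points. Let $G\subset Z$ be Borel and comeager in $Z$, and let $Q\subset Z$ be dense in $Z$. Let $f^*$ be a Borel target with*
$$|f^*(q)-f^*(x)|\ge\gamma>0\qquad(q\in Q,\ x\in G).$$
*Consider a rule with at most $m$ discontinuities, where $\liminf_tm(t)/t=0$. There are a compact set $K\subset G$ and a process of SMV with values in $K\cup Q$ for which $\limsup_T\mathbb E\mathcal L(T)\ge\gamma/4$. If $m=0$ and $\gamma=1$, then moreover $\mathcal L(T)\to1/2$ almost surely.*

**Proof. Step 1. Blocks and addresses.** Choose stages $p_1<p_2<\cdots$ with $p_i\ge3i$ and $m(2^{p_i+1})\le2^{p_i-3i}$. Cut each stage $I_p$ into $B_p$ consecutive blocks of equal length, and allot anchors to them as follows.

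- If $p=p_i$, take $B_p=2^i$ and allot $2^{p-2i}$ anchors to each block.
- Otherwise, take $B_p=2^{\lfloor p/2\rfloor}$ and allot one anchor to each block.

Number all the blocks $j=1,2,\ldots$ in order. Block $j$ has length $L_j$, last time $T_j$ and $N_j$ anchors, and we put $T_0=0$. By construction, $\sum_p1/B_p<\infty$ and stage $p$ has $o(2^p)$ anchors in total. Also,
$$m(t)/N_j\le2^{-i}\quad\text{whenever }t\text{ lies in a block }j\text{ of stage }p_i.\tag{3}$$

Put $D_j=T_j^2\,2^{T_j}$. An *address* is an infinite sequence whose letter in position $2j-1$ lies in $[D_j]$, and whose letter in position $2j$ is a pair $(\tau,l)\in[L_j]\times[N_j]$. Let $\Omega$ be the compact space of addresses, with the uniform product measure. A *word* is a finite prefix of an address.

**Step 2. A continuous map $\pi:\Omega\to G$.** Fix a compatible complete metric on $Z$. All topological notions in this step refer to $Z$ and its powers.

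We maintain a finite set of *active* words, none a prefix of another. Each active word $v$ has a nonempty open set $U_v$, which may later be shrunk. Initially only the empty word is active, with open set $Z$. At the start of round $j$, the active words will be all the words of length $2j-2$. The round has three parts.

*(i) Duplication.* Replace each active word by its $D_j$ one-letter extensions, each with the same open set.

*(ii) Anchors and followers.* Treat the words $w$ of length $2j-1$ one at a time. Deactivate $w$ and choose distinct anchors $q_{w,1},\ldots,q_{w,N_j}\in Q\cap U_w$. This is possible because $Q$ is dense and $Z$ has no isolated points. Then, for $\tau=1,\ldots,L_j$ in order, do the following.

Put $t=T_{j-1}+\tau$, and let $V$ be the current set of active words. For $\sigma\in\mathcal X^{t-1}$, write $h^{\sigma,\omega}$ for the predictor obtained from the inputs $\sigma$, their values under $f^*$, and the seed $\omega$. Let $H_{w,\tau}$ be the set of points
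$$\big((z_v)_{v\in V},(x_l)_{l\le N_j}\big)\in\prod_{v\in V}U_v\times(U_w\cap G)^{N_j}$$
such that
$$\frac1{N_j}\sum_{l=1}^{N_j}\int_0^1\big|h^{\sigma,\omega}(x_l)-h^{\sigma,\omega}(q_{w,l})\big|\,d\omega<\frac{m(t)}{N_j}+2^{-t}\tag{4}$$
for every $\sigma$ whose entries are among the $z_v$ and the anchors chosen so far. These are finitely many Borel conditions, so $H_{w,\tau}$ is Borel.

Fix $(z_v)$ and $\sigma$. For each seed, at most $m(t)$ of the points $q_{w,l}$ are discontinuities of $h^{\sigma,\omega}$. By the reverse Fatou lemma, the left side of (4) has limit superior at most $m(t)/N_j$ as $(x_l)_l\to(q_{w,l})_l$. The section of $H_{w,\tau}$ at $(z_v)$ therefore contains the intersection of $G^{N_j}$ with a neighborhood of $(q_{w,l})_l$, and is nonmeager.

It follows that $H_{w,\tau}$ is comeager in a nonempty open box
$$\prod_{v\in V}U'_v\times\prod_{l\le N_j}U'_l,\qquad U'_v\subset U_v,\quad U'_l\subset U_w.$$
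Record dense open subsets $O_{w,\tau,n}$, $n\ge1$, of this box whose intersection lies in $H_{w,\tau}$. Shrink each $U_v$ to $U'_v$, and activate each word $w(\tau,l)$ with the open set $U'_l$. The coordinates of the box are now indexed by
$$V_{w,\tau}=V\cup\{w(\tau,l):l\le N_j\}.$$

*(iii) Shrinking.* The active words are now all the words of length $2j$. Consider each pair $(w,\tau)$ treated in this round or an earlier one, each $n\le j$, and each choice of one active extension $\bar v$ for every $v\in V_{w,\tau}$. Shrink the sets $U_{\bar v}$ so that
$$\prod_{v\in V_{w,\tau}}U_{\bar v}\subset O_{w,\tau,n}.$$
This is possible because the words $\bar v$ are distinct and the product of their sets is a nonempty open subset of the recorded box. There are finitely many such requirements, and further shrinking preserves them. Finally, replace each active set by a nonempty open set of diameter at most $2^{-j}$ whose closure lies in the old set. This ends the round.

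By completeness, the open sets along an address $\alpha$ intersect in a single point $\pi(\alpha)$, and $\pi$ is continuous. Part (iii) gives the following property for every $(w,\tau)$:
$$\text{if }\alpha_v\text{ extends }v\text{ for each }v\in V_{w,\tau},\text{ then }(\pi(\alpha_v))_{v\in V_{w,\tau}}\in H_{w,\tau}.\tag{5}$$
Every address extends some word $w(\tau,l)$. Hence the compact set $K=\pi(\Omega)$ lies in $G$.

**Step 3. The process.** Independently for each block $j$, draw a uniform word $w_j$ of length $2j-1$. At time $t=T_{j-1}+\tau$, and for each $l\le N_j$, complete the word $w_j(\tau,l)$ with independent uniform letters to an address $\alpha_{t,l}$. Draw an independent uniform index $l_t\in[N_j]$ and set
$$a_t=q_{w_j,l_t},\qquad b_t=\pi(\alpha_{t,l_t}).$$
Let $\mathbb X$ be the associated coin process. It takes values in $K\cup Q$.

Let $\nu$ be the image under $\pi$ of the uniform measure on $\Omega$. If $t$ is uniform in a block, then $\alpha_{t,l_t}$ is uniform on $\Omega$. The average of $\mathbf 1_A(b_t)$ over a block therefore has mean $\nu(A)$. The blocks are independent, so $\mathbb EF_p(A)=\nu(A)$ and $\operatorname{Var}F_p(A)\le1/B_p$. Only $o(T)$ anchors are used by time $T$, and Lemma 9 gives $\mathbb X\in\mathrm{SMV}$.

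**Step 4. The loss.** Fix $t=T_{j-1}+\tau$ in block $j$. Consider the letters in position $2j-1$ of the word $w_j$ and of the addresses $\alpha_{s,l_s}$ for $s\le T_{j-1}$. They are independent and uniform on $[D_j]$. So they are pairwise distinct, except with probability at most $T_j^2/D_j\le2^{-t}$.

Suppose that they are distinct, and let $V$ be the active set used to define $H_{w_j,\tau}$. Every address that does not extend $w_j$ extends exactly one word of $V$, and this word has length at least $2j-1$. Thus the addresses from earlier blocks extend distinct words of $V$, none of which extends $w_j$. The earlier addresses of block $j$ extend words $w_j(\tau',l)\in V$ with distinct values of $\tau'<\tau$.

Consequently, the addresses $\alpha_{s,l_s}$ for $s<t$ extend pairwise distinct words of $V$. Assign arbitrary extending addresses to the other words of $V$, and assign $\alpha_{t,l}$ to $w_j(\tau,l)$. All the anchors $a_s$ with $s<t$ had been chosen when $H_{w_j,\tau}$ was defined. By (5), inequality (4) therefore holds with $\sigma=\mathbb X_{<t}$ and $x_l=\pi(\alpha_{t,l})$.

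The index $l_t$ and the seed are independent of each other and of all the variables just used. Averaging over them gives
$$\mathbb E\Delta_t\le\frac{m(t)}{N_j}+2^{1-t}.$$
By (3) and Lemma 8, $\limsup_T\mathbb E\mathcal L(T)\ge\gamma/4$. If $m=0$, then $\sum_t\Delta_t<\infty$ almost surely, and the second part of Lemma 8 applies when $\gamma=1$. ∎

**Proof of Theorem 6.** Proposition 16 and Theorem 1 show that item 1 implies items 2 and 3.

Suppose that $f^*$ is not of Baire class one. By Baire's theorem [12, Theorems 24.10 and 24.15], there is a nonempty closed set $F$ such that $f^*|_F$ has no point of continuity. The closed sets on which its oscillation is at least $1/n$ cover $F$, so one of them has nonempty interior in $F$. This gives $\eta>0$ and a nonempty relatively open set $Z_0\subset F$ such that $\operatorname{diam}f^*(U)\ge\eta$ for all nonempty relatively open $U\subset Z_0$.

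Cover $[0,1]$ by finitely many intervals of length $\eta/4$. For one of them, say $\Theta$, the preimage under $f^*$ is comeager in a nonempty relatively open set $Z\subset Z_0$. Put
$$G=\{x\in Z:f^*(x)\in\Theta\},\qquad Q=\{x\in Z:\operatorname{dist}(f^*(x),\Theta)\ge\eta/4\}.$$
A nonempty open subset of $Z$ disjoint from $Q$ would have an image of diameter at most $3\eta/4$. Hence $Q$ is dense in $Z$. The space $Z$ is Polish, and it has no isolated point because $G$ and $Q$ are disjoint and dense.

Proposition 17 applies with $\gamma=\eta/4$, and with $\gamma=1$ if $f^*$ is binary. It refutes items 2 and 3 and proves the last claim. ∎

**Proof of Theorem 7.** An uncountable Polish space contains a Cantor set $Z$. Let $Q$ be countable and dense in $Z$, and apply Proposition 17 with $G=Z\setminus Q$, $f^*=\mathbf 1_G$ and $\gamma=1$. The process stays in $K\cup Q$, where $\mathbf 1_G=\mathbf 1_K$. The rule therefore has the same losses for the target $\mathbf 1_K$. ∎

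## 7 Conclusion

On a space with an atomless probability measure, the exact memorization performed by 2C1NN can be reduced to any positive fraction of the sample, but not to a prescribed vanishing fraction. On a Polish space, the targets that remain individually learnable with a vanishing fraction of discontinuities are exactly those of Baire class one.

Both lower bounds use processes in which some inputs are repeated many times. This is unavoidable. If no point occurs more than $r$ times, Algorithm 1 with $M_t$ kept empty is continuous, and the proof of Proposition 15 still applies with $2r$ in place of $4$.

Theorem 6 treats one target, and Theorem 7 shows that the family of all compact sets is too large for one rule. It remains open to characterize the families of targets that a single continuous rule can learn under every learnable process.
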